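# Rejection Sampling with Baselines and the Query Complexity of Computational Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many membership queries are needed to move a random point into a set of measure $\varepsilon$ by a perturbation of size $r$. This task, known as computational concentration of measure, underlies generic poisoning and evasion attacks on learning algorithms. Existing methods reach the optimal radius with polynomially many queries, but leave the optimal polynomial undetermined. We treat the task as sampling from a value-tilted Markov chain, and solve it by stepwise rejection sampling in which the input supplies the first proposal. In $n$-dimensional Gaussian space, the query complexity is $\Theta(n/(\varepsilon r^2))$. In product spaces under Hamming distance, it is $\Theta(n^2/(\varepsilon r))$ for online algorithms. Offline algorithms need only $O(n^2/(\varepsilon r^2))$ queries, which is optimal up to a factor $\log(n/r)$. In all three cases the output has exactly the law of the base measure conditioned on the set.

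## 1 Introduction

Concentration of measure makes high-dimensional learning fragile: if a learner or classifier fails with noticeable probability, then almost every input is close to one on which it fails. For an attacker with black-box access, this raises two questions. (1) **How many queries does it take to find the nearby failure?** (2) **Does it help to see the whole input before changing any of it?** A query is a training run in a poisoning attack, and a call to the classifier in an evasion attack.

We use the formulation of Mahloujifar and Mahmoody (2019) and Etesami et al. (2020). Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$ with Euclidean distance, or a product of $n$ probability measures with Hamming distance. Every set $S$ satisfies

$$\Pr_{x\sim\mu}[d(x,S)>r]\le \frac{e^{-cr^2/\nu}}{\mu(S)},\tag{1}$$

where $\nu=1$ in the first case and $\nu=n$ in the second (Ledoux, 2001). The algorithmic problem is to find a point $y\in S$ within distance $r$ of $x\sim\mu$, using a membership oracle for $S$.

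**Table 1: Expected number of queries for sets of measure at least $\varepsilon\le 1/2$.**

| Setting | Range of $r$ | Upper bound | Lower bound |
|---|---|---|---|
| Gaussian | $C\sqrt{\log(1/\varepsilon)}\le r\le c\sqrt n$ | $O\big(\frac{n}{\varepsilon r^2}\big)$ | $\Omega\big(\frac{n}{\varepsilon r^2}\big)$ |
| Hamming, online | $C\sqrt{n\log(1/\varepsilon)}\le r\le cn$ | $O\big(\frac{n^2}{\varepsilon r}\big)$ | $\Omega\big(\frac{n^2}{\varepsilon r}\big)$ |
| Hamming, offline | $C\sqrt{n\log(1/\varepsilon)}\le r\le cn$ | $O\big(\frac{n^2}{\varepsilon r^2}\big)$ | $\Omega\big(\frac{n^2}{\varepsilon r^2\log(n/r)}\big)$ |

**The main contribution** is Table 1. The first two rows are tight up to constants in all three parameters, and the third leaves one logarithmic factor. At constant measure and the optimal radius, the three complexities are $\Theta(n)$, $\Theta(n^{3/2})$ and $\tilde\Theta(n)$.

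**Structure of the solution.** Write $\mu$ as the final law of a Markov chain. Conditioning on $S$ then tilts each transition by a soft-value function. In work on inference-time alignment, Madhow et al. (2026) sample such transitions by accepting a proposal of soft value $v$ with probability $\min\{1,e^{v-b}\}$, where $b$ is a state-dependent baseline. They certify baselines by Chernoff bounds that need only hold jointly, under the law of the sampler itself. We use these ideas with the input $x$ supplying the first proposal at every step. A sampler that rejects little then outputs a point close to $x$.

**The algorithms.** Soft values are unavailable here, and we never estimate them. The online algorithm takes its baseline from an independent tilted draw, and implements the acceptance rule by a race between rollouts. The offline algorithm spreads $x$ over the increments of a diffusion. After a rejection it redraws only a small component of the increment, and these small changes largely cancel.

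**A summary of results.**

1. For any product space, an online algorithm attains (1), up to constants, with $O(n^2/(\varepsilon r))$ queries (Theorem 3.2).
2. In Gaussian space, $O(n/(\varepsilon r^2))$ queries suffice (Theorem 4.3).
3. For any product space, $O(n^2/(\varepsilon r^2))$ offline queries suffice, regardless of the alphabets (Theorem 4.6).
4. The lower bounds of Table 1 hold for adaptive randomized algorithms, whatever the law of their output (Theorems 5.1 and 5.2).

**Related work.** Mahloujifar et al. (2019a) derived poisoning and evasion attacks from (1), with no bound on computation. Mahloujifar and Mahmoody (2019) gave a polynomial-time version. Etesami et al. (2020) reached the optimal Hamming radius $O(\sqrt{n\log(1/(\varepsilon\delta))})$, with failure probability $\delta$, in time $\mathrm{poly}(n/(\varepsilon\delta))$. They also proved exponential lower bounds for non-adaptive algorithms. Beigi et al. (2025) reached the optimal Gaussian radius in time $\mathrm{poly}(n/\varepsilon)$. All of these algorithms fix one coordinate at a time, and to our knowledge the optimal exponents were unknown in each setting. Our bounds show that online algorithms cannot attain the optimal Hamming exponent. Appendix B credits the other tools we use.

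## 2 Preliminaries

An algorithm receives $x\sim\mu$. It may sample each marginal $\mu_t$ for free, and may query membership in $S$. It **succeeds** if it outputs $y\in S$ with $d(x,y)\le r$. It is **online** if it commits to $y_t$ before seeing $x_{t+1}$.

The **query complexity** is the least $q$ for which some algorithm, on every $S$ with $\mu(S)\ge\varepsilon$, succeeds with probability at least $3/4$ and makes at most $q$ queries in expectation. Both requirements average over $x$. Under Hamming distance $d_H$, we take the worst case over product spaces.

In the upper bounds we write $\varepsilon=\mu(S)>0$, and $\mu_S$ for $\mu$ conditioned on $S$. The algorithms do not need to know $\varepsilon$.

A **base chain** is a Markov chain $X_0,\dots,X_m$ with kernels $p_j$, a deterministic start, and $X_m\sim\mu$. Define

$$h_j(z):=\Pr[X_m\in S\mid X_j=z],\qquad v_j:=\log h_j .$$

We call $v_j$ the **soft value**. The **tilted chain** has kernels

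$$p_j^*(dz'\mid z):=e^{v_{j+1}(z')-v_j(z)}\,p_j(dz'\mid z).\tag{2}$$

Soft values can be arbitrarily negative, but they are well behaved under the tilted chain's own law.

**Lemma 2.1 (Joint bounds).** *Under the tilted chain:*

*(a) $(X_0,\dots,X_j)$ has density $h_j(X_j)/\varepsilon$ with respect to the base chain. In particular, $X_m\sim\mu_S$.*

*(b) $\mathbb E[1/h_j(X_j)]\le1/\varepsilon$ for every $j$.*

*(c) For $\ell\ge0$, the event $\mathcal G_\ell:=\{v_j(X_j)\ge-\ell\text{ for all }j\}$ fails with probability at most $e^{-\ell}/\varepsilon$.*

## 3 Warm up: Online Tampering with a Sampled Baseline

Take the base chain that reveals one coordinate at a time. Given the committed prefix $y_{<t}$, a **rollout from $a$** queries the point $(y_{<t},a,z_{>t})$, where the suffix $z_{>t}$ is freshly sampled. It succeeds with probability $h_t(y_{<t},a)$.

> **Algorithm 1: Online rejection with a sampled baseline**
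>
> **Input:** an integer $K\ge1$. For $t=1,\dots,n$, receive $x_t$ and do the following.
>
> 1. Draw $x_t'\sim\mu_t$ and roll out from it. Repeat with a new $x'_t$ until the rollout succeeds.
> 2. Set a counter to $K-1$. While it is neither $0$ nor $K$, choose $x_t$ or $x_t'$ by a fair coin and roll out from it. A success from $x_t$ adds one to the counter, and a success from $x_t'$ subtracts one.
> 3. If the counter is $K$, commit $y_t=x_t$. Otherwise commit $y_t=x_t'$.

**Proposition 3.1 (One step).** *Fix $y_{<t}$ with $h_{t-1}(y_{<t})>0$, and define the baseline $b_t:=v_t(y_{<t},x_t')$. Given $x_t$ and $x_t'$, the probability $a$ that the counter reaches $K$ satisfies*

$$0\le \min\{1,e^{v_t(y_{<t},x_t)-b_t}\}-a\le 1/K .$$

*Averaged over $x_t$ and $x'_t$, the step has exactly the law (2) and uses at most $2K/h_{t-1}(y_{<t})$ queries in expectation.*

Clipping at a fixed baseline can bias the output. Clipping at the value of a tilted draw does not, because the step becomes a reversible swap of $x_t$ and $x'_t$.

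**Theorem 3.2 (Online concentration).** *Let $0<R\le n$ and $K=\lceil n/R\rceil$. Algorithm 1 outputs $y\sim\mu_S$, uses at most $4n^2/(\varepsilon R)$ queries in expectation, and satisfies*

$$\Pr[d_H(x,y)>5R]\le 2e^{-R^2/n}/\varepsilon .$$

Appendix C proves Lemma 2.1 and both statements above.

**Can we use fewer queries?** The slack $1/K$ causes up to $n/K$ unnecessary replacements, and replacements of different coordinates cannot cancel. We next change the base chain so that the errors of different steps are vectors in a common space.

## 4 Efficient Transport with Partial Rejection

Let $\mu=N(0,I_n)$, and fix noise levels $1=\sigma_0>\dots>\sigma_m=0$. The base chain starts at $0$ and has independent increments $N(0,(\sigma_j^2-\sigma_{j+1}^2)I)$. Thus $h_j(z)=\Pr[z+\sigma_j\xi\in S]$ for a standard Gaussian $\xi$. For $0\le j<m$, put

$$\alpha_j:=\frac{\sigma_j^2-\sigma_{j+1}^2}{\sigma_j}\le2(\sigma_j-\sigma_{j+1}),\qquad \beta_j:=\sqrt{\sigma_j^2-\sigma_{j+1}^2-\alpha_j^2}.\tag{3}$$

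> **Algorithm 2: Partial rejection for a tilted diffusion**
>
> 1. Draw independent standard Gaussian vectors $(\xi_j^0,\zeta_j)_{j<m}$, conditioned on $\sum_j(\alpha_j\xi_j^0+\beta_j\zeta_j)=x$. Set $X_0=0$.
> 2. For $j=0,\dots,m-1$:
>    - Set $\xi_j=\xi_j^0$. While $X_j+\sigma_j\xi_j\notin S$, redraw $\xi_j\sim N(0,I)$.
>    - Set $X_{j+1}=X_j+\alpha_j\xi_j+\beta_j\zeta_j$.
> 3. Return $y=X_m$.

Step 1 is linear Gaussian conditioning and needs no queries. Since $x\sim\mu$ and $\sum_j(\alpha_j^2+\beta_j^2)=1$, the vectors it produces are unconditionally independent and standard.

**Proposition 4.1 (Exactness).** *The iterates of Algorithm 2 form the tilted chain. Hence $y\sim\mu_S$, and the expected number of queries is at most $m/\varepsilon$.*

### 4.1 Fine-grained displacement bounds

For an interval $J$ of steps, define

$$D_J:=\sum_{j\in J}\alpha_j(\xi_j-\xi_j^0).$$

When $J$ contains all steps, $D_J=y-x$. The following lemma is proved in Appendix D, along with the rest of this section.

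**Lemma 4.2 (Displacement lemma).** *Let $\alpha_J=(\alpha_j)_{j\in J}$. For every $\ell\ge0$,*

$$\Pr\Big[\mathcal G_\ell\ \text{ and }\ \|D_J\|>3\|\alpha_J\|_1\sqrt\ell+12\|\alpha_J\|_2\sqrt n\Big]\le2e^{-2n}.$$

The first term is the systematic drift toward $S$, and it does not involve the dimension. The second term is sampling noise, and it shrinks as the steps become finer.

### 4.2 Gaussian space

**Theorem 4.3 (Gaussian concentration).** *Let $0<R\le\sqrt n$, $m=\lceil n/R^2\rceil$ and $\sigma_j=1-j/m$. Algorithm 2 outputs $y\sim\mu_S$, uses at most $2n/(\varepsilon R^2)$ queries in expectation, and satisfies*

$$\Pr[\|y-x\|>30R]\le3e^{-R^2}/\varepsilon .$$

*If $\log(1/\varepsilon)\le n$, then also $(\mathbb E\|y-x\|^2)^{1/2}\le\sqrt{2\log(1/\varepsilon)}+7R$.*

The leading term of the last bound is the one given by the transport inequality of Talagrand (1996), with the same constant.

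### 4.3 Arbitrary product spaces

We first treat the uniform measure on $\{\pm1\}^n$. We attach independent half-normal magnitudes to the input, run Algorithm 2 on $\mathrm{sign}^{-1}(S)$, and return the signs of the output. A short Euclidean displacement could flip many signs by concentrating on coordinates near zero. We rule this out by using the fact that each displacement is fixed before the remaining noise is added.

**Proposition 4.4 (The cube).** *Let $R=2^{-\kappa}n\ge\sqrt n$ for an integer $\kappa\ge1$. There is a schedule with $m\le4n^2/R^2$ steps for which this procedure outputs a uniform point of $S$ and satisfies*

$$\Pr[d_H(x,y)>CR]\le6e^{-R^2/n}/\varepsilon .$$

For general alphabets, we also need to run the coupling backward.

**Lemma 4.5 (Reversal).** *Given $y\sim\mu_S$ in Gaussian space, one can sample $x$ so that $(x,y)$ has the same law as in Algorithm 2, using at most $2m/\varepsilon$ queries in expectation. The same holds for the procedure on the cube.*

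The reduction joins $x$ to an independent point of $S$ by a cube in which the two points are antipodal.

> **Algorithm 3: Transport in a product space**
>
> 1. Draw $x'\sim\mu_S$ by rejection, and draw $b\in\{\pm1\}^n$ uniformly.
> 2. Set $A_i(b_i)=x_i'$ and $A_i(-b_i)=x_i$. Write $A(u)=(A_i(u_i))_{i\le n}$ and $S_A=\{u\in\{\pm1\}^n:A(u)\in S\}$.
> 3. Run the cube procedure for $S_A$ backward from $b$, obtaining $u$.
> 4. Run it forward from $-u$, obtaining $b'$. Return $y=A(b')$.

**Theorem 4.6 (Offline concentration).** *Let $\mu$ be any product measure and $\sqrt n\le R\le n/2$. With a schedule depending only on $n$ and $R$, Algorithm 3 outputs $y\sim\mu_S$, uses at most $13n^2/(\varepsilon R^2)$ queries in expectation, and satisfies*

$$\Pr[d_H(x,y)>CR]\le12e^{-R^2/n}/\varepsilon .$$

### 4.4 Example: Poisoning and hard-label attacks

Consider a deterministic learner trained on $n$ independent examples. Suppose its output has a testable bad property with probability $\varepsilon$, and let $S$ be the set of training sequences that cause it. By Theorem 4.6, an attacker who can sample the data distribution forces the property with $O(n/\varepsilon)$ training runs in expectation. With probability $1-\delta$, it replaces only $O(\sqrt{n\log(2/(\varepsilon\delta))})$ examples. Every replacement is an example drawn from the data source, with its own label.

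For evasion, let $S$ be the region that a classifier assigns to a target class, and suppose $S$ has constant Gaussian measure. Theorem 4.3 moves most inputs into that class by a perturbation of norm $O(1)$, using $O(n)$ hard-label queries. The decision boundary need not be smooth or convex.

## 5 Lower Bounds

Each hard set includes points at random, with a probability that rises smoothly from $0$ to $1$ as a hidden score increases. A constant fraction of inputs lie well inside the region where this probability is zero. Smoothness limits what one query can reveal about how to leave that region. The proofs are in Appendix E.

**Theorem 5.1 (Offline).** *In the ranges of Table 1, the query complexity is $\Omega(n/(\varepsilon r^2))$ in Gaussian space, and $\Omega(n^2/(\varepsilon r^2\log(n/r)))$ on the uniform cube.*

Here the hidden score is linear, and each query carries information $O(1/n)$ about each coefficient.

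**Theorem 5.2 (Online).** *In the range of Table 1, the online query complexity is $\Omega(n^2/(\varepsilon r))$, already for the uniform measure on $[n^5]^n$.*

Here the score falls at rare marked prefixes. An online algorithm must test for these marks one arrival at a time, so it cannot share queries among coordinates.

To complete Table 1, take $R$ to be a small constant multiple of $r$ in Theorems 3.2, 4.3 and 4.6. Since $\varepsilon\le1/2$, each failure probability is at most $1/4$ once the constant $C$ in the table is large enough.

## 6 Conclusion

Stepwise rejection sampling, started from the input, attains the optimal query complexity of computational concentration in Gaussian space and for online tampering. For offline Hamming perturbations, a factor $\log(n/r)$ remains open. Our guarantees average over a random input, and our hard sets are artificial, so particular learners may be cheaper to attack. For defenders, the upper bounds show that hiding a model behind a query interface gives only limited protection against attacks based on concentration.

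## A Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants. Spaces are standard Borel and sets are measurable. We use four standard facts.

- **(F1)** A nonnegative supermartingale with initial value $u$ ever exceeds $t$ with probability at most $u/t$.
- **(F2)** If $W$ is a sum of independent $[0,1]$-valued variables and $\mathbb EW\le\lambda$, then $\Pr[W>2\lambda+t]\le e^{-t}$. This follows from $\mathbb Ee^W\le e^{(e-1)\lambda}$.
- **(F3)** $\int\sqrt{dP\,dQ}\le\sqrt{1-d_{TV}(P,Q)^2}$.
- **(F4)** There is a set $\mathcal N$ of at most $5^n$ unit vectors with $\|z\|\le2\max_{u\in\mathcal N}\langle u,z\rangle$ for all $z\in\mathbb R^n$.

## B Related works

Coupling one coordinate at a time goes back to Marton (1986). Rejection sampling by rollouts was used for tampering by Mahloujifar et al. (2019b). The acceptance function of Algorithm 1 is the generalized Barker function of Agrawal et al. (2023), who also give a Bernoulli factory for it. The race between two coins is from Gonçalves et al. (2017). Unlike the baselines of Madhow et al. (2026), ours involve no training.

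The tilted diffusion is the Föllmer process observed at discrete times, and the drift estimate in Theorem 4.3 follows Lehec (2013). Sampling a diffusion transition by drawing an endpoint and then a bridge is also known (for example, Xiao et al., 2022). Our contribution is to couple the bridge noise to the input, and to show that one accepted endpoint per step gives a query-optimal transport. Algorithm 3 uses a variant of ghost-sample symmetrization.

Hard-label attacks have been analyzed for convex decision regions (Nelson et al., 2012) and for smooth boundaries (Chen et al., 2020). Głuch and Urbanke (2021) derive query lower bounds from the entropy of decision boundaries. Our offline lower bound uses integration by parts as in score attacks (Cai et al., 2023), and a self-normalized bound of the kind in Delyon (2009). Lemma E.2 is a form of approximate Hellinger subadditivity (Jayram, 2009). We prove the versions we need.

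## C Proofs for Sections 2 and 3

### C.1 Proof of Lemma 2.1

The density ratios in (2) telescope, with $h_0=\varepsilon$ and $h_m=\mathbf 1_S$. This proves (a). Under the tilted chain,

$$\mathbb E\Big[\frac1{h_{j+1}(X_{j+1})}\,\Big|\,X_j\Big]=\frac{p_j(h_{j+1}>0\mid X_j)}{h_j(X_j)}\le\frac1{h_j(X_j)} .$$

So $1/h_j(X_j)$ is a supermartingale started at $1/\varepsilon$. This gives (b), and (F1) gives (c). ∎

### C.2 Proof of Proposition 3.1

Write $h=h_t(y_{<t},\cdot)$ and $\bar h=h_{t-1}(y_{<t})=\mathbb E_{\mu_t}h$. Step 1 returns $x'_t\sim q_t:=(h/\bar h)\mu_t$ after $1/\bar h$ queries on average. Put $u=h(x_t)$, $u'=h(x_t')>0$ and $\theta=u/u'$.

**Acceptance probability.** Each move of the counter is upward with probability $\theta/(1+\theta)$. The gambler's ruin formula gives

$$1-a=\frac1{\sum_{i=0}^{K-1}\theta^i}.\tag{4}$$

If $\theta\ge1$, this is at most $1/K$. If $\theta<1$, then $\theta-a=\theta^K/\sum_{i<K}\theta^i\in[0,1/K]$. This proves the first claim.

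**Exactness.** The pair $(x_t,x_t')$ has density $u'/\bar h$ with respect to $\mu_t\otimes\mu_t$. By (4),

$$u'a=uu'\,\frac{\sum_{i=0}^{K-2}u^i(u')^{K-2-i}}{\sum_{i=0}^{K-1}u^i(u')^{K-1-i}},$$

which is symmetric in $u$ and $u'$. Swapping the two entries with probability $a$ therefore preserves the law of the pair. The output $y_t$ is the second entry after this random swap, so $y_t\sim q_t$.

**Queries.** Let $g_i$ be the expected number of moves made from position $i$, with $g_0=0$. Fix $1\le i\le K-1$. The number of moves $i\to i-1$ minus the number of moves $i-1\to i$ is one if the counter ends at $0$, and zero otherwise. Hence $g_i-\theta g_{i-1}=(1+\theta)(1-a)$, and

$$g_i=\frac{(1+\theta)\sum_{l<i}\theta^l}{\sum_{l<K}\theta^l}\le2 .$$

So there are at most $2(K-1)$ moves on average. Each takes $2/(u+u')$ rollouts on average, independently of its direction. By symmetry,

$$\mathbb E\,\frac2{u+u'}=\frac1{\bar h}\,\mathbb E_{\mu_t\otimes\mu_t}\Big[\frac{2u'}{u+u'}\mathbf 1\{u+u'>0\}\Big]\le\frac1{\bar h}.$$

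The total is at most $(2K-1)/\bar h$. ∎

### C.3 Proof of Theorem 3.2

By Proposition 3.1, the committed prefixes form the tilted chain. Lemma 2.1 gives $y\sim\mu_S$, and bounds the expected number of queries by $2Kn/\varepsilon\le4n^2/(\varepsilon R)$.

Let $d_t=d_{TV}(q_t,\mu_t)$, which is a function of $y_{<t}$. Given the earlier steps, the probability that $y_t\ne x_t$ is at most

$$\frac1K+\mathbb E(1-\theta)_+=\frac1K+\frac{\mathbb E_{\mu_t\otimes\mu_t}(u'-u)_+}{\bar h}\le\frac1K+\frac{\mathbb E_{\mu_t}|h-\bar h|}{\bar h}=\frac1K+2d_t .$$

We control the $d_t$ by a Chernoff bound on the increments of the soft value. By (F3),

$$\mathbb E\big[e^{-(v_t-v_{t-1})/2}\mid y_{<t}\big]=\int\sqrt{dq_t\,d\mu_t}\le e^{-d_t^2/2}.$$

Since $v_n-v_0=\log(1/\varepsilon)$, iterating gives $\mathbb E\exp(\frac12\sum_td_t^2)\le\varepsilon^{-1/2}$. Thus $\sum_td_t^2\le2R^2/n$, except with probability at most $e^{-R^2/n}/\varepsilon$. In that case Cauchy–Schwarz shows that the conditional probabilities of a change sum to at most $R+2\sqrt2R\le4R$. By the Azuma–Hoeffding inequality, $d_H(x,y)$ exceeds the sum of these conditional probabilities by more than $R$ with probability at most $e^{-2R^2/n}$. ∎

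## D Proofs for Section 4

Let $\mathcal F_j$ be generated by the vectors used in iterations $0,\dots,j-1$ of Algorithm 2. We do not condition on $x$, so $(\xi^0_i,\zeta_i)_{i\ge j}$ is independent of $\mathcal F_j$.

### D.1 Proof of Proposition 4.1

For independent standard Gaussians $\xi,\zeta$, put $Z=\alpha_j\xi+\beta_j\zeta$. By (3), the Gaussian vectors $Z$ and $\sigma_j\xi-Z$ are uncorrelated, hence independent. Their covariances are $(\sigma_j^2-\sigma_{j+1}^2)I$ and $\sigma_{j+1}^2I$. Therefore

$$\Pr[z+\sigma_j\xi\in S\mid Z]=h_{j+1}(z+Z).\tag{5}$$

Given $\mathcal F_j$, the pair $(\xi_j,\zeta_j)$ has the law of $(\xi,\zeta)$ conditioned on $X_j+\sigma_j\xi\in S$, because this event does not involve $\zeta$. By (5) and Bayes' rule, $X_{j+1}$ has the law (2). The iteration takes $1/h_j(X_j)$ queries on average, and Lemma 2.1 finishes the proof. ∎

We record a consequence. Under the base chain, $X_j\sim N(0,(1-\sigma_j^2)I)$. With respect to the product of this law and $N(0,I)$,

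$$\text{both }(X_j,\xi_j^0)\text{ and }(X_j,\xi_j)\text{ have density at most }1/\varepsilon.\tag{6}$$

Indeed, the two densities are $h_j(X_j)/\varepsilon$ and $\mathbf 1_S(X_j+\sigma_j\xi_j)/\varepsilon$.

### D.2 Proof of Lemma 4.2

Put $L_j=-v_j(X_j)$. Given $\mathcal F_j$, the vector $\xi_j$ has density at most $e^{L_j}$ with respect to $N(0,I)$. For $\theta\ne0$ and $p\ge1$, Jensen's inequality gives

$$\mathbb E[e^{\langle\theta,\xi_j\rangle}\mid\mathcal F_j]\le\mathbb E[e^{p\langle\theta,\xi_j\rangle}\mid\mathcal F_j]^{1/p}\le\exp\big(L_j/p+p\|\theta\|^2/2\big).$$

With $p=1+\sqrt{2L_j}/\|\theta\|$, the exponent is at most $\|\theta\|\sqrt{2L_j}+\|\theta\|^2/2$. So for a unit vector $u$ and $\lambda>0$,

$$\mathbb E\exp\sum_{j\in J}\Big(\lambda\alpha_j\langle u,\xi_j\rangle-\lambda\alpha_j\sqrt{2L_j}-\tfrac12\lambda^2\alpha_j^2\Big)\le1 .$$

On $\mathcal G_\ell$, every $L_j$ is at most $\ell$. Markov's inequality with $\lambda=3\sqrt n/\|\alpha_J\|_2$ yields

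$$\Pr\Big[\mathcal G_\ell,\ \sum_{j\in J}\alpha_j\langle u,\xi_j\rangle>\|\alpha_J\|_1\sqrt{2\ell}+3\|\alpha_J\|_2\sqrt n\Big]\le e^{-9n/2}.$$

Take a union bound over the set in (F4). Outside an event of probability $5^ne^{-9n/2}\le e^{-2n}$, the event $\mathcal G_\ell$ implies

$$\Big\|\sum_{j\in J}\alpha_j\xi_j\Big\|\le3\|\alpha_J\|_1\sqrt\ell+6\|\alpha_J\|_2\sqrt n .$$

The same argument applies to $\xi_j^0$ with $L_j$ replaced by $0$. It gives $\|\sum_{j\in J}\alpha_j\xi^0_j\|\le6\|\alpha_J\|_2\sqrt n$, except with probability $e^{-2n}$. Adding the two bounds proves the lemma. ∎

### D.3 Proof of Theorem 4.3

Proposition 4.1 gives the output law and the query bound, since $m\le2n/R^2$. By (3), $\|\alpha\|_1\le2$ and $\|\alpha\|_2\le2/\sqrt m\le2R/\sqrt n$. Apply Lemmas 2.1(c) and 4.2 with $\ell=R^2\le n$. They give $\|y-x\|\le6R+24R$, except with probability $e^{-R^2}/\varepsilon+2e^{-2n}\le3e^{-R^2}/\varepsilon$.

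For the second moment, let $b_j=\alpha_j\mathbb E[\xi_j\mid\mathcal F_j]$ be the conditional mean of the $j$th increment. By the variational formula for relative entropy, the divergence of the tilted kernel from the base kernel is at least $\|b_j\|^2/(2(\sigma_j^2-\sigma_{j+1}^2))$. By the chain rule and Lemma 2.1(a), the expected divergences sum to $\log(1/\varepsilon)$. The variances $\sigma_j^2-\sigma_{j+1}^2$ sum to one, so Cauchy–Schwarz gives

$$\mathbb E\Big\|\sum_jb_j\Big\|^2\le2\log(1/\varepsilon).$$

The remainder $y-x-\sum_jb_j$ is a sum of martingale differences. Its second moment is at most $\sum_j\alpha_j^2\,\mathbb E\|\xi_j-\xi_j^0\|^2$. By (6) and Jensen's inequality,

$$\mathbb E\|\xi_j\|^2\le4\log\mathbb Ee^{\|\xi_j\|^2/4}\le4\log(2^{n/2}/\varepsilon)\le6n .$$

The remainder therefore has $L^2$ norm at most $(\sqrt6+1)\sqrt n\,\|\alpha\|_2\le7R$. ∎

### D.4 Proof of Proposition 4.4

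The lifted input is a standard Gaussian, and $\mathrm{sign}^{-1}(S)$ has Gaussian measure $\varepsilon$. So the output is uniform on $S$ by Proposition 4.1.

**The schedule.** Put $\ell=R^2/n=4^{-\kappa}n\ge1$. In epoch $k=0,\dots,\kappa-1$, lower the noise level from $2^{-k}$ to $2^{-k-1}$ in $m_k=\lceil4^\kappa2^{-k/2}\rceil$ equal steps. Then take one last step from $2^{-\kappa}$ to $0$. The total is at most $3.5\cdot4^\kappa+\kappa+1\le4\cdot4^\kappa$ steps.

**Hybrids.** Define

$$G_j:=X_j+\sum_{i\ge j}(\alpha_i\xi_i^0+\beta_i\zeta_i).$$

Then $G_0$ is the lifted input and $G_m$ is the lifted output. For $j<j'$ we have $G_{j'}-G_j=D_{[j,j')}$. Given $\mathcal F_j$, the law of $G_j$ is $N(X_j,\sigma_j^2I)$. We count the sign changes of the hybrids across each epoch.

**One epoch.** Suppose epoch $k$ ends at index $j$. Write $\sigma=2^{-k-1}$ and $X=X_j$, and let $D$ be the displacement over the epoch. Both $X$ and $D$ are $\mathcal F_j$-measurable. For each coordinate $i$, put

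$$d_i=|D(i)|/\sigma,\qquad \pi_i=e^{-X(i)^2/(4\sigma^2)}.$$

Coordinate $i$ changes sign only if $G_j(i)$ lies between $0$ and $D(i)$. Given $\mathcal F_j$, these events are independent. The probability $p_i$ of the $i$th event is the standard normal measure of an interval of length $d_i$ with one endpoint at $-X(i)/\sigma$.

If $d_i\le1$, the normal density on this interval is at most $\pi_i$, because $(t-1)_+^2\ge t^2/2-1$ for $t\ge0$ and $e^{1/2}\le\sqrt{2\pi}$. If $d_i>1$, then $p_i\le d_i^2$. Hence

$$\sum_ip_i\le\sum_i(d_i\pi_i+d_i^2)\le\|d\|\Big(\sum_i\pi_i^2\Big)^{1/2}+\|d\|^2.\tag{7}$$

Each coefficient $\alpha$ in the epoch is at most $2\sigma/m_k$. By Lemma 4.2, outside an event of probability $2e^{-2n}$, the event $\mathcal G_\ell$ implies

$$\|d\|\le6\sqrt\ell+24\sqrt{n/m_k}\le30\cdot2^{k/4}\sqrt\ell .$$

Under the base chain, the $\pi_i^2$ are independent and have mean exactly $\sigma$. By (F2) and (6), $\sum_i\pi_i^2\le3n\sigma$ except with probability $e^{-n\sigma}/\varepsilon$.

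When both bounds hold, substitute them in (7) and use $\sqrt{n\ell}=R$ and $\ell=2^{-\kappa}R$:

$$\sum_ip_i\le37\cdot2^{-k/4}R+900\cdot2^{k/2-\kappa}R\le940\cdot2^{-k/4}R .$$

This inequality is $\mathcal F_j$-measurable. By (F2), the probability that it holds and the epoch has more than $1881\cdot2^{-k/4}R$ sign changes is at most $\exp(-2^{-k/4}R)$.

**The last step.** Here $\sigma=2^{-\kappa}$, and the two hybrids are $X_{m-1}+\sigma\xi^0_{m-1}$ and $X_{m-1}+\sigma\xi_{m-1}$. Under the reference law in (6), adding $\sigma\xi$ changes each sign of $X_{m-1}$ independently with probability $\arcsin(\sigma)/\pi\le\sigma/2$. By (F2) and (6), each hybrid differs in sign from $X_{m-1}$ in at most $2R$ coordinates, except with probability $e^{-R}/\varepsilon$.

**Summing up.** The bounds on the sign changes sum to $O(R)$. Both $n2^{-k-1}$ and $2^{-k/4}R$ are at least $2^{\kappa-k}\ell$, and $\sum_{i\ge1}e^{-2^i\ell}\le e^{-\ell}$. Also $2\kappa e^{-2n}\le e^{-\ell}$ and $R\ge\ell$. Together with Lemma 2.1(c), the failure probabilities sum to at most $6e^{-\ell}/\varepsilon$. ∎

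### D.5 Proof of Lemma 4.5

By Lemma 2.1(a), the path $(X_j)$ given $X_m=y$ is the Gaussian bridge of the base chain. Sample it without queries. Given the path, the pairs $(\xi_j^0,\xi_j)$ are independent across $j$, and each depends only on $(X_j,X_{j+1})$.

By the decomposition in D.1, the accepted point $X_j+\sigma_j\xi_j$ has conditional law $N(X_{j+1},\sigma_{j+1}^2I)$ conditioned on $S$. Sample it by rejection, which determines $\xi_j$. This costs $1/h_{j+1}(X_{j+1})$ queries on average.

In a rejection sampler, the accepted value is independent of the number of rejections and of the rejected values. So draw a fresh $\xi\sim N(0,I)$ and query $X_j+\sigma_j\xi$. Set $\xi_j^0=\xi_j$ if this point is in $S$, and $\xi_j^0=\xi$ otherwise. This gives $\xi^0_j$ its correct conditional law.

Return $x=y-\sum_j\alpha_j(\xi_j-\xi_j^0)$. By Lemma 2.1(b), the expected cost is at most $m/\varepsilon+m$. On the cube, attaching half-normal magnitudes to a uniform point of $S$ gives a Gaussian conditioned on $\mathrm{sign}^{-1}(S)$, so the same procedure applies. ∎

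### D.6 Proof of Theorem 4.6

Round $R$ up, by a factor less than two, to the form $2^{-\kappa}n$. Use the schedule of Proposition 4.4, and let $\varepsilon_A=2^{-n}|S_A|$.

If $x'$ were drawn from $\mu$, then $b$ would be uniform and independent of $A$. With respect to that law, the actual pair $(A,b)$ has density $\mathbf 1\{b\in S_A\}/\varepsilon$. Thus $A$ has density $\varepsilon_A/\varepsilon$, which gives

$$\mathbb E[1/\varepsilon_A]\le1/\varepsilon,\tag{8}$$

and $b$ is uniform on $S_A$ given $A$.

Condition on $A$. By Lemma 4.5, $u$ is uniform on the cube, and therefore so is $-u$. Hence $b'$ is uniform on $S_A$. So $(A,b')$ has the law of $(A,b)$, and $y$ has the law of $A(b)=x'$, which is $\mu_S$.

Since $x=A(-b)$,

$$d_H(x,y)\le d_H(-b,b')\le d_H(b,u)+d_H(-u,b').$$

Given $A$, Proposition 4.4 applies to both terms. Their sum is $O(R)$ except with probability $12e^{-R^2/n}/\varepsilon_A$. Steps 3 and 4 cost at most $3m/\varepsilon_A$ queries on average. Averaging with (8), and adding $1/\varepsilon$ queries for step 1, proves the theorem. ∎

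## E Proofs for Section 5

With $C/c$ large, the ranges in Table 1 force $n$ to be large and $\varepsilon\ge2^{-n/2}$.

### E.1 Reduction to constant measure

Fix a countable partition of the space into **cells** of measure at most $2^{-n}$. In the finite spaces below, the cells are single points.

**Lemma E.1 (Thinning).** *Let $S_0$ be a random union of cells with $\Pr[\mu(S_0)\ge0.51]\ge0.99$. Suppose an algorithm meets the requirements of Section 2 with $q$ expected queries. Then some deterministic algorithm queries at most $N=2\cdot10^4\varepsilon q$ cells, never repeats a cell, always has $d(x,y)\le r$, and outputs $y\in S_0$ with probability at least $0.7$. It is online if the original algorithm is.*

*Proof.* Retain each cell independently with probability $2\varepsilon$, and let $S$ be the retained part of $S_0$. When $\mu(S_0)\ge0.51$, the measure $\mu(S)$ has conditional mean at least $1.02\varepsilon$ and variance at most $2\varepsilon2^{-n}$. By Chebyshev's inequality, $\Pr[\mu(S)\ge\varepsilon]\ge0.98$.

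Simulate the given algorithm on $S$ for at most $100q$ queries. Consult $S_0$ only when a query falls in a retained cell for the first time. This happens at most $200\varepsilon q$ times on average, and we stop the simulation before it happens more than $N$ times. By Markov's inequality, the success probability is at least $0.98\cdot0.74-0.01>0.7$.

If the simulation stops or would exceed radius $r$, an offline algorithm returns $x$, and an online algorithm makes no further changes. Finally, fix the best choice of internal randomness. ∎

Define

$$\phi(u)=\begin{cases}0,&u\le-0.2,\\ \sin^2(5\pi(u+0.2)),&-0.2\le u\le-0.1,\\ 1,&u\ge-0.1.\end{cases}$$

This function is continuously differentiable, and $\phi'^2\le1000\,\phi(1-\phi)$. In each construction we draw a score $F$ that is constant on cells. We then place each cell in $S_0$ independently with probability $\phi(F)$. In particular, $y\in S_0$ implies $F(y)>-0.2$. We use the standard normal probabilities $\Pr[Z\ge-0.1]>0.539$ and $\Pr[Z\le-0.3]>0.382$.

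### E.2 Proof of Theorem 5.1

**The instance.** Draw $w\sim N(0,I_n)$. On the cube, put $\bar z=z$. In Gaussian space, the cells are cubes of side $1/n$, and $\bar z$ is the center of the cell containing $z$. Set $F(z)=\langle w,\bar z\rangle/\sqrt n$ if $\|\bar z\|\le2\sqrt n$, and $F(z)=-\infty$ otherwise.

With probability $1-o(1)$ over $w$, the law of $F(z)$ for $z\sim\mu$ is within $o(1)$ of $N(0,1)$ in Kolmogorov distance. On the cube this follows from the Berry–Esseen theorem. Given such a $w$, the measure $\mu(S_0)$ has mean at least $0.53$ and variance at most $2^{-n}$. So Lemma E.1 applies. Take the algorithm it provides, and omit any queries with $\|\bar z\|>2\sqrt n$, whose answers are known.

Let $D=\bar y-\bar x$ and $U=\langle w,D\rangle$. With probability at least $0.37$, we have $-\infty<F(x)\le-0.3$. The algorithm succeeds with probability at least $0.7$, so $\Pr[U\ge0.1\sqrt n]\ge0.07$. Hence

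$$\mathbb E|U|\ge0.007\sqrt n.\tag{9}$$

Also $\|D\|\le\rho$, where $\rho=2r$ in Gaussian space and $\rho=2\sqrt r$ on the cube.

**Integration by parts.** Fix $x$, and let $P_w(\omega)$ be the probability of the answer sequence $\omega$. This sequence determines the queried centers $z_k$ and the vector $D$. The function $w\mapsto P_w(\omega)$ is nonnegative and continuously differentiable, so its gradient vanishes wherever the function does. Elsewhere, $\nabla P_w(\omega)=P_w(\omega)\,s$, where

$$s=\frac1{\sqrt n}\sum_k\chi_kz_k,\qquad\chi_k=\frac{(\omega_k-\phi)\,\phi'}{\phi(1-\phi)}\bigg|_{F(z_k)},$$

and $\chi_k=0$ when $\phi\in\{0,1\}$. Given $w$ and $x$, the $\chi_k$ are martingale differences with conditional variance at most $1000$.

Let $\psi(u)$ be $u/\rho$ clipped to $[-1,1]$. Apply Gaussian integration by parts in $w$ for each $\omega$, and then sum over $\omega$:

$$\mathbb E[U\psi(U)]=\mathbb E[\|D\|^2\psi'(U)]+\mathbb E[\psi(U)\langle D,s\rangle].$$

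Since $u\psi(u)\ge|u|-\rho$, we obtain

$$\mathbb E|U|\le2\rho+\mathbb E|\langle D,s\rangle|.\tag{10}$$

**Gaussian space.** Orthogonality of martingale differences gives $\mathbb E\|s\|^2\le4000N$. By (9) and (10),

$$0.007\sqrt n\le4r+2r\sqrt{4000N}.$$

For $r\le c\sqrt n$, this forces $N=\Omega(n/r^2)$.

**The cube.** We may take $r$ to be an integer. Let $J$ be a set of exactly $r$ coordinates containing the support of $D$. Put

$$M_i=\sum_k\chi_kz_k(i),\qquad V=\sum_k\big(\chi_k^2+\mathbb E[\chi_k^2\mid w,x,\omega_{<k}]\big),$$

so that $\mathbb EV\le2000N$. For $\lambda>0$, define $E_i=(e^{\lambda M_i}+e^{-\lambda M_i})e^{-\lambda^2V/2}$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. Applying it to each increment, and using $z_k(i)^2=1$, gives $\mathbb EE_i\le2$.

Now $\lambda|M_i|\le\lambda^2V/2+\log E_i$. By concavity, $\sum_{i\in J}\log E_i\le r\log(\frac1r\sum_{i\le n}E_i)$. Taking expectations and using Jensen's inequality,

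$$\mathbb E\sum_{i\in J}|M_i|\le r\Big(1000\lambda N+\frac{\log(2n/r)}\lambda\Big).$$

Optimize over $\lambda$ and use $|\langle D,s\rangle|\le\frac2{\sqrt n}\sum_{i\in J}|M_i|$. Then (9) and (10) give

$$0.007\sqrt n\le4\sqrt r+127\,r\sqrt{N\log(2n/r)/n}.$$

For $r\le cn$, this forces $N=\Omega(n^2/(r^2\log(n/r)))$. In both cases, the theorem follows from $N=2\cdot10^4\varepsilon q$. ∎

### E.3 Proof of Theorem 5.2

We first bound the power of a sequential test in terms of its expected cost under the null hypothesis. For finite distributions, write

$$\Lambda(P_0,P_1)=\sum_\omega\frac{(P_1(\omega)-P_0(\omega))^2}{P_1(\omega)+P_0(\omega)},$$

omitting terms with a zero denominator.

**Lemma E.2 (Sequential testing).** *A deterministic procedure makes a bounded, adaptively chosen number $N'$ of binary queries under one of two hypotheses. Suppose that the two conditional laws $p_0,p_1$ of each answer satisfy $\Lambda(p_0,p_1)\le\eta$. Let $P_0,P_1$ be the laws of the answer sequence. Then every event $E$ satisfies*

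$$P_1(E)\le3P_0(E)+4\eta\,\mathbb E_0N'.$$

*Proof.* Give the hypotheses equal prior weight, and let $\pi_k$ be the posterior probability of hypothesis 1 after $k$ answers. This is a martingale. From a current value $\pi$, its next increment has conditional variance

$$\pi^2(1-\pi)^2\sum_b\frac{(p_1(b)-p_0(b))^2}{\pi p_1(b)+(1-\pi)p_0(b)}\le(1-\pi)\eta,$$

because each denominator is at least $\pi(1-\pi)(p_0(b)+p_1(b))$. Moreover, $\mathbb E[(1-\pi_{k-1})\mathbf 1\{N'\ge k\}]=P_0(N'\ge k)/2$. Summing over $k$ gives

$$\tfrac18\Lambda(P_0,P_1)=\mathbb E(\pi_{N'}-\tfrac12)^2\le\tfrac12\eta\,\mathbb E_0N'.$$

Finally, $(a-b)^2/(a+b)\ge a-3b$ for $a,b\ge0$ with $a+b>0$. Summing this over $E$ gives $P_1(E)-3P_0(E)\le\Lambda(P_0,P_1)$. ∎

**The instance.** Let $c_1=10^{-4}$, $p=c_1^2n/r^2\le1/2$ and $\tau=\sqrt{np(1-p)}$. Then $\tau\ge c_1n/(\sqrt2r)$, which exceeds any desired constant once the constant $c$ in Table 1 is small enough. Mark each nonempty string of length at most $n$ over $[n^5]$ independently with probability $p$. Set

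$$F(z)=\frac{np-\#\{t:z_{\le t}\text{ is marked}\}}{\tau}.$$

By the Berry–Esseen theorem, $\mathbb E\mu(S_0)\ge0.53$. Points with different first symbols have independent memberships, so $\mathrm{Var}\,\mu(S_0)\le n^{-5}$. Thus Lemma E.1 applies. We may assume $N\le n^2$, since otherwise there is nothing to prove.

**The algorithm must remove many marks.** Let $e_t=(y_{<t},x_t)$ be the prefix on offer at time $t$. Call it *fresh* if it is not a prefix of any query made before $x_t$ arrives. The expected number of non-fresh offers is at most $nN/n^5\le n^{-2}$.

The mark of a fresh offer is independent of the history and of all other marks. So the number $B$ of marked offers is within total variation $n^{-2}$ of $\mathrm{Bin}(n,p)$. By the Berry–Esseen theorem, $(np-B)/\tau\le-0.3$ with probability at least $0.37$.

Let $W$ count the marked offers with $y_t\ne x_t$. The output has at least $B-W$ marked prefixes, so $F(y)\le(np-B+W)/\tau$. Since $F(y)>-0.2$ with probability at least $0.7$, we get $\Pr[W\ge0.1\tau]\ge0.07$. Hence

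$$\mathbb EW\ge0.007\tau\ge0.0049\,c_1n/r.\tag{11}$$

**Removing marks is expensive.** Let $N_t$ be the number of queries made between the arrival of $x_t$ and the commitment to $y_t$. Condition on a history ending in a fresh offer $e_t$, and on all marks other than that of $e_t$. Then $e_t$ is marked with probability $p$.

Its mark changes the score of any query by at most $1/\tau$. The map $u\mapsto(\sqrt{\phi(u)},\sqrt{1-\phi(u)})$ is $5\pi$-Lipschitz, and $\Lambda(p_0,p_1)\le2\|\sqrt{p_0}-\sqrt{p_1}\|^2$. So Lemma E.2 applies with $\eta=500/\tau^2\le1000/(np)$, where hypothesis 1 is that $e_t$ is marked. Hypothesis 0 has probability at least $1/2$, so under the same conditioning,

$$\Pr[e_t\text{ marked},\,y_t\ne x_t]\le p\big(3P_0(y_t\ne x_t)+4\eta\,\mathbb E_0N_t\big)\le6p\Pr[y_t\ne x_t]+8p\eta\,\mathbb EN_t .$$

Average, sum over $t$, and add the non-fresh offers. Since there are at most $r$ changes and $N$ queries in total,

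$$\mathbb EW\le6pr+\frac{8000N}n+n^{-2}=0.0006\,c_1\frac nr+\frac{8000N}n+n^{-2}.$$

Comparing with (11) gives $N=\Omega(n^2/r)$, and therefore $q=\Omega(n^2/(\varepsilon r))$. ∎
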